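# A Short Proof of the Rates for Prequential and Cross-Validated Regression Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modha & Masry (1998) studied least-squares neural networks whose number of hidden units is chosen prequentially or by delete-one cross-validation. Their main theorem bounds the integrated mean-squared errors by multiples of $(\ln n)/\sqrt n$ and $\sqrt{(\ln n)/n}$, respectively. We give a short proof from first principles. It uses no chaining, no Bernstein inequality, no covering of the network classes, and no optimization over the number of hidden units. One argument (i) gives the rate $\sqrt{(\ln n)/n}$ for both estimators, which improves the prequential rate, and (ii) gives an oracle inequality with leading constant one. We also show that the original bound on the output weights lacks a factor of two, without which the theorem is false.

**Keywords:** regression estimation, prequential model selection, cross-validation, neural networks, rates of convergence, symmetrization

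## 1. Introduction

Let $(X_i,Y_i)$, $i\ge 0$, be independent copies of a random pair in $\mathbb R^q\times\mathbb R$. We wish to recover $s(x)=E[Y_0\mid X_0=x]$ from the pairs indexed by $[n]=\{1,\dots,n\}$. Write $P_X$ for the law of $X_0$, and put

$$R(g)=E[Y_0-g(X_0)]^2,\qquad d^2(g,s)=\int (g-s)^2\,dP_X=R(g)-R(s).$$

Suppose that models $S_1,\dots,S_M$ are given. For $I\subset[n]$, let

$$\ell_i(g)=[Y_i-g(X_i)]^2,\qquad L_I(g)=\sum_{i\in I}\ell_i(g),\qquad \hat s_{m,I}\in\arg\min_{g\in S_m}L_I(g).$$

The fit $\hat s_{m,I}$ depends only on the observations in $I$, so $\hat s_{m,\emptyset}$ is a fixed element of $S_m$.¹ Both of our selection rules predict observation $j$ from a set $I_j$ of other observations, choose the model with the least total error, and refit it:

$$T(m)=\sum_{j=1}^n\ell_j(\hat s_{m,I_j}),\qquad \hat m\in\arg\min_{1\le m\le M}T(m),\qquad \hat s_n=\hat s_{\hat m,[n]}.\tag{1}$$

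Modha & Masry (1998, Theorem 2.1), cited below as MM, obtained rates for $\hat s_n$ when $S_m$ consists of networks with $m$ hidden units. Theirs is the only earlier proof that we know. It takes three results from Barron, Birgé, & Massart (1999): an exponential inequality for a weighted empirical process, a risk bound for least squares, and a local entropy bound for networks. It then balances an estimation error that grows with $m$ against an approximation error quoted from Barron (1994).

This balance is unnecessary. The output weights are bounded in $\ell^1$, so a network correlates with random signs no better than a constant multiple of a single hidden unit does. The resulting estimation error is already of order $\sqrt{(\ln n)/n}$ in the largest model. It therefore suffices to compare $\hat m$ with $M$, and to do so in expectation.

### 1.1. Prequential model selection

The prequential rule (Dawid, 1984; Rissanen, 1986) takes $I_j=[j-1]$ in (1). We denote the resulting estimator by $\hat s_n^{(p)}$. As MM observed, $T(m)$ is at least the training error of model $m$. In on-line learning this is known as the "be the leader" inequality; see Kalai & Vempala (2005).

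### 1.2. Cross-validation

Delete-one cross-validation (Stone, 1974) takes $I_j=[n]\setminus\{j\}$ and yields $\hat s_n^{(c)}$. Here too MM showed that $T(m)$ dominates the training error. Kearns & Ron (1999) and Cornec (2010) combine this kind of comparison with uniform convergence to assess cross-validation as an error estimate within one class. We retain both comparisons of MM and derive them from a single inequality.

That the size of the weights can replace their number in generalization bounds is an insight of Bartlett (1998); see also Bartlett & Mendelson (2002). The work closest to our estimation step is Li, Gu, & Ding (2020). They also reduce to a grid for one hidden unit, in order to analyze absolute-loss regression without model selection. Our approximation step follows Barron (1992, 1993) and Maurey's sampling argument (Pisier, 1981). These tools are all known. Our contribution is to show that they alone give the theorem of MM, in a stronger form, and we prove each one where it is used.

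Section 2 states the results, and Section 3 contains the complete proof.

## 2. Regression estimation using neural networks

### 2.1. Neural networks

We work under the assumptions of MM.

**Assumption 2.1.** $X_0\in[-1,1]^q$.

**Assumption 2.2.** $|Y_0|\le\xi$, *where $\xi>0$ is known.*

**Assumption 2.3.** *For some $\tilde s:\mathbb R^q\to\mathbb C$ and all $x\in[-1,1]^q$,*

$$s(x)-s(0)=\int(e^{iw\cdot x}-1)\tilde s(w)\,dw,\qquad C_s:=\int\|w\|_1|\tilde s(w)|\,dw<\infty.$$

**Assumption 2.4.** *The sigmoid $\phi:\mathbb R\to[0,1]$ is $1$-Lipschitz, and $|\phi(v)-1_{\{v>0\}}|\le A_1|v|^{-A_2}$ for $v\neq0$, where $A_1\ge1$ and $A_2>0$.*

Fix $B>0$ and put $\tau_m=2^{(2A_2+1)/A_2}A_1^{1/A_2}m^{(A_2+1)/(2A_2)}$. Let $\bar S_m$ consist of the networks

$$f(x)=c_0+\sum_{r=1}^m c_r\phi(a_r\cdot x-b_r),\qquad |c_0|\le\xi,\quad \sum_{r=1}^m|c_r|\le B,\quad \|a_r\|_1,|b_r|\le\tau_m.\tag{2}$$

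The model $S_m$ is $\{\pi\circ f:f\in\bar S_m\}$, where $\pi(v)=\max\{-\xi,\min\{v,\xi\}\}$. These classes increase with $m$. As in MM, fix $\kappa_1\ge1$ and take

$$M=\begin{cases}\lfloor\kappa_1\sqrt n\rfloor&\text{for }\hat s_n^{(p)},\\[2pt] \lfloor\kappa_1\sqrt{n/\ln n}\rfloor&\text{for }\hat s_n^{(c)}.\end{cases}\tag{3}$$

### 2.2. Prequential and cross-validated regression estimators

The letter $K$ denotes constants that depend only on $q,\xi,B,A_1,A_2$, and $\kappa_1$.

**Theorem 2.1.** *Let $n\ge2$, and let $\hat s_n$ be either $\hat s_n^{(p)}$ or $\hat s_n^{(c)}$.*

(**oracle inequality**) *Under Assumptions 2.1, 2.2, and 2.4, for every $B>0$,*

$$E\,d^2(\hat s_n,s)\le\inf_{g\in S_M}d^2(g,s)+K\sqrt{\frac{\ln n}{n}}.\tag{4}$$

(**rate of convergence**) *If Assumption 2.3 also holds and $B\ge2C_s$, then*

$$E\,d^2(\hat s_n,s)\le K\sqrt{\frac{\ln n}{n}}.\tag{5}$$

Bound (5) is the rate of MM for cross-validation, and it improves their prequential rate by a factor $\sqrt{\ln n}$. The same holds on-line, where $\hat s_1$ may be any estimator based on $(X_1,Y_1)$ with values in $[-\xi,\xi]$.

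**Corollary 2.1.** *Under the hypotheses of (5), for either sequence of estimators and all $n\ge2$,*

$$\frac1n\sum_{k=1}^nE[Y_{k+1}-\hat s_k(X_{k+1})]^2< R(s)+K\sqrt{\frac{\ln n}{n}}.$$

Both results are proved in Section 3.2.

**Remark 2.1** (*the factor two is necessary*). MM take $B=\max\{1,C'\}$, where $C'$ is any known upper bound on $C_s$. Their $C'$ must instead bound $2C_s$. (The factor two is present in Barron, 1993.)

To see this, let $q=\xi=1$, let $X_0$ be uniform on $[-1,1]$, and take $\tilde s(w)=-i\rho^{-2}\operatorname{sgn}(w)1_{\{|w|\le\rho\}}$ with $\rho>0$. Then $C_s=1$, and Assumption 2.3 holds for the odd function

$$s(x)=\frac{2(1-\cos\rho x)}{\rho^2x},\qquad s(0)=0.$$

Since $|s(x)|\le|x|$, we may set $Y_0=s(X_0)$. Because $0\le\phi\le1$, every $g$ in every $S_m$ satisfies $g(x)-g(-x)\le B$. Pairing $x$ with $-x$ gives

$$d^2(g,s)\ge\frac14\int_0^1\big(2s(x)-B\big)_+^2\,dx.$$

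Now $s(1)\to1$ as $\rho\to0$. Hence, for any $B<2$ and small enough $\rho$, this lower bound is positive and no estimator with values in $\bigcup_m S_m$ is consistent. This includes the choice $B=C'=1$ allowed by MM.

For the literal choice of $B$ in MM, inequality (4) still applies. Since $\hat s_n\in S_M$, it shows that each of their rates holds if and only if $\inf_{g\in S_M}d^2(g,s)$ decays at that rate.

**Remark 2.2** (*the number of hidden units*). The proof uses (3) only through $1/M\le K\sqrt{(\ln n)/n}$ and $\ln M\le K\ln n$. The search may thus extend to $M=n$, or to any fixed higher power of $n$, with the same rate.

## 3. Abstract estimation framework and derivations

The proof has three steps.

1. Selection by (1) costs at most four times a uniform bound on the gap between risk and training error (Theorem 3.1).
2. For networks, that gap is controlled by one hidden unit (Lemma 3.2).
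3. An average of $M$ random hidden units approximates $s$ with squared error of order $1/M$ (Lemma 3.3).

The auxiliary Theorem 4.1 of MM, which can give rates faster than $n^{-1/2}$ for other models, is neither used nor reproved.

### 3.1. Abstract estimation framework

Let $S_1,\dots,S_{M-1}\subset S_M$ be classes of functions with values in $[-\xi,\xi]$.

**Assumption 3.1.** *There is a number $\delta\ge4\xi^2$, possibly depending on $n$, such that*

$$E\sup_{g\in S_M}\Big\{R(g)-\frac1kL_{[k]}(g)\Big\}\le\frac{\delta}{\sqrt k},\qquad 1\le k\le n.\tag{6}$$

**Theorem 3.1.** *Under Assumptions 2.2 and 3.1, both estimators satisfy*

$$E\,d^2(\hat s_n,s)\le\inf_{g\in S_M}d^2(g,s)+\frac{4\delta}{\sqrt n}.$$

### 3.2. Derivations

**Lemma 3.1.** *For both rules and every $m$, we have $L_{[n]}(\hat s_{m,[n]})\le T(m)$.*

**Proof:** Put $V(I)=\min_{g\in S_m}L_I(g)$. If $j\notin I$ and $J=I\cup\{j\}$, minimality gives

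$$V(I)+\ell_j(\hat s_{m,J})\le V(J)\le V(I)+\ell_j(\hat s_{m,I}).$$

Take $I=I_j$ and sum over $j$. For the prequential rule, the right-hand inequality telescopes to the claim. For cross-validation, $J=[n]$, and the claim follows by comparing the two outer terms. □

**Proof of Theorem 3.1:** Fix $g\in S_M$. If $k=|I_j|\ge1$, then

$$E\,\ell_j(\hat s_{M,I_j})\overset{(a)}{=}E\,R(\hat s_{M,I_j})\overset{(b)}{\le}\frac1kE\,L_{I_j}(\hat s_{M,I_j})+\frac{\delta}{\sqrt k}\overset{(c)}{\le}R(g)+\delta\sqrt{\frac2j}.\tag{7}$$

Here (a) holds because $j\notin I_j$; (b) is (6), applied to the i.i.d. sample indexed by $I_j$; and (c) uses $L_{I_j}(\hat s_{M,I_j})\le L_{I_j}(g)$ and $k\ge\max\{1,j-1\}\ge j/2$. If $I_j$ is empty, then $j=1$, and the final bound in (7) holds because $\ell_1\le4\xi^2\le\delta$.

By Lemma 3.1 and (1), $L_{[n]}(\hat s_n)\le T(\hat m)\le T(M)$. Using (6), then (7) and $\sum_{j\le n}j^{-1/2}\le2\sqrt n$, we obtain

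$$E\,R(\hat s_n)\le\frac1nE\,T(M)+\frac{\delta}{\sqrt n}\le R(g)+\frac{(2\sqrt2+1)\delta}{\sqrt n}.$$

Subtract $R(s)$ and take the infimum over $g$. □

We now return to the networks (2).

**Lemma 3.2.** *Under Assumptions 2.1, 2.2, and 2.4, Assumption 3.1 holds with*

$$\delta=8\xi(\xi+B)\big(q+1+\sqrt{2\ln N}\big),\qquad N=2+2(2n\tau_M+1)^{q+1}.$$

**Proof:** Clearly $\delta\ge4\xi^2$. Let $\ell_i'$ be the losses on an independent copy of the sample, and let $\epsilon_i$ be uniform random signs, independent of each other and of both samples. Sums run over $i\le k$, and suprema over $g\in S_M$ or $f,f'\in\bar S_M$. By Jensen's inequality and the symmetry between each observation and its copy,

$$E\sup_g\sum_i[R(g)-\ell_i(g)]\le E\sup_g\sum_i\epsilon_i[\ell_i'(g)-\ell_i(g)]\le2E\sup_f\sum_i\epsilon_i\psi_i(f(X_i)),\tag{8}$$

where $\psi_i(v)=[Y_i-\pi(v)]^2$ is $4\xi$-Lipschitz.

We replace $\psi_i(v)$ by $4\xi v$, one index at a time. Condition on everything except $\epsilon_i$, and let $A(f)$ be the sum of the other terms. Then

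$$\begin{aligned}E_{\epsilon_i}\sup_f\{A(f)+\epsilon_i\psi_i(f(X_i))\}&\le\tfrac12\sup_{f,f'}\{A(f)+A(f')+4\xi|f(X_i)-f'(X_i)|\}\\&=E_{\epsilon_i}\sup_f\{A(f)+4\xi\epsilon_if(X_i)\},\end{aligned}$$

since symmetry in $f$ and $f'$ lets us drop the absolute value. So (8) is at most $8\xi\,E\sup_fU(f)$, where $U(f)=\sum_i\epsilon_if(X_i)$.

Let $H$ consist of the constants $\pm1$ and the functions $\pm\phi(a\cdot x-b)$ for which all coordinates of $(a,b)$ are multiples of $1/n$ in $[-\tau_M,\tau_M]$. Then $|H|\le N$. Rounding its parameters toward zero onto this grid changes a hidden unit by at most $(q+1)/n$ on the cube. Since $U$ is linear and $k\le n$, the constraints (2) give

$$\sup_fU(f)\le(\xi+B)\Big(q+1+\max_{h\in H}U(h)\Big).$$

Finally, Jensen's inequality, $|h|\le1$, and $\cosh v\le e^{v^2/2}$ give, for $\lambda>0$,

$$\exp\Big(\lambda E\max_{h\in H}U(h)\Big)\le\sum_{h\in H}Ee^{\lambda U(h)}\le Ne^{k\lambda^2/2}.$$

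With $\lambda=\sqrt{2(\ln N)/k}$, this reads $E\max_hU(h)\le\sqrt{2k\ln N}$. Thus (8) is at most $\delta\sqrt k$, which is (6). □

**Lemma 3.3.** *Under Assumptions 2.1–2.4, if $B\ge2C_s$, then $\inf_{g\in S_M}d^2(g,s)\le13C_s^2/M$.*

**Proof:** Since $|s|\le\xi$ holds $P_X$-almost everywhere, we can fix $x_0\in[-1,1]^q$ with $|s(x_0)|\le\xi$. If $C_s=0$, then $s$ equals the constant $s(x_0)\in S_M$ on the cube. Otherwise write $\tilde s=|\tilde s|e^{i\theta}$ and $u=w/\|w\|_1$. Taking real parts in Assumption 2.3 gives, for $x$ in the cube,

$$s(x)-s(x_0)=-\int\|w\|_1|\tilde s(w)|\int_{u\cdot x_0}^{u\cdot x}\sin\big(\|w\|_1t+\theta(w)\big)\,dt\,dw.$$

Draw $w$ with density $\|w\|_1|\tilde s(w)|/C_s$ and, independently, draw $t$ uniformly from $[-1,1]$. Put

$$\sigma=\operatorname{sgn}(t-u\cdot x_0),\qquad c=-2C_s\,\sigma\sin\big(\|w\|_1t+\theta(w)\big),\qquad v(x)=\sigma(u\cdot x-t).$$

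The event $v(x)>0$ says that $t$ lies between $u\cdot x_0$ and $u\cdot x$, both of which are in $[-1,1]$. On this event, $\sigma$ is the orientation of the inner integral. Therefore

$$s(x)=s(x_0)+E\big[c\,1_{\{v(x)>0\}}\big].$$

Let $h(x)=c\,\phi(\tau_Mv(x))$ and $\eta=M^{-1/2}$. The event $|v(x)|\le\eta$ has probability at most $\eta$. Outside it, $\phi(\tau_Mv(x))$ differs from $1_{\{v(x)>0\}}$ by at most $A_1(\tau_M\eta)^{-A_2}\le\eta/2$. As $|c|\le2C_s$, it follows that

$$|s(x_0)+Eh(x)-s(x)|\le3C_s\eta,\qquad \operatorname{Var}h(x)\le4C_s^2.$$

Take independent copies $h_1,\dots,h_M$ of $h$. Because $2C_s\le B$, the network $f=s(x_0)+M^{-1}\sum_rh_r$ lies in $\bar S_M$. Adding squared bias and variance and integrating over $x$ gives $E\,d^2(f,s)\le(9+4)C_s^2/M$. Some realization of $f$ meets this bound, and $d^2(\pi\circ f,s)\le d^2(f,s)$. □

**Proof of Theorem 2.1:** For $n\ge2$, both choices in (3) satisfy $\frac13\sqrt{n/\ln n}\le M\le\kappa_1n$. The upper bound gives $\delta\le K\sqrt{\ln n}$ in Lemma 3.2, so Theorem 3.1 yields (4). The lower bound and Lemma 3.3 turn (4) into (5). □

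**Proof of Corollary 2.1:** By independence, the $k$-th summand equals $R(s)+E\,d^2(\hat s_k,s)$. The second term is at most $4\xi^2$ for $k=1$. For $2\le k\le n$ it is at most $K\sqrt{(\ln n)/k}$, by (5). Average over $k$, use $\sum_{k\le n}k^{-1/2}\le2\sqrt n$, and enlarge $K$. □

## Notes

1. Ties may be broken in any measurable way. For networks, the parameter sets are compact and the losses are continuous in the parameters, so measurable minimizers exist and all suprema above are measurable. For the abstract classes of Section 3.1 we assume these properties.

## References

Barron, A.R. (1992). Neural net approximation. *Proc. Seventh Yale Workshop on Adaptive and Learning Systems*, 69–72.

Barron, A.R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory, 39*, 930–945.

Barron, A.R. (1994). Approximation and estimation bounds for artificial neural networks. *Machine Learning, 14*, 115–133.

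Barron, A.R., Birgé, L., & Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Relat. Fields, 113*, 301–413.

Bartlett, P.L. (1998). The sample complexity of pattern classification with neural networks: The size of the weights is more important than the size of the network. *IEEE Trans. Inform. Theory, 44*, 525–536.

Bartlett, P.L., & Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. *J. Mach. Learn. Res., 3*, 463–482.

Cornec, M. (2010). Concentration inequalities of the cross-validation estimator for empirical risk minimiser. arXiv:1011.0096.

Dawid, A.P. (1984). Statistical theory: The prequential approach. *J. R. Statist. Soc. A, 147*, 278–292.

Kalai, A., & Vempala, S. (2005). Efficient algorithms for online decision problems. *J. Comput. System Sci., 71*, 291–307.

Kearns, M., & Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation, 11*, 1427–1453.

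Li, G., Gu, Y., & Ding, J. (2020). The efficacy of $L_1$ regularization in two-layer neural networks. arXiv:2010.01048.

Modha, D.S., & Masry, E. (1998). Prequential and cross-validated regression estimation. *Machine Learning, 33*, 5–39.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5. École Polytechnique.

Rissanen, J. (1986). A predictive least-squares principle. *IMA J. Math. Contr. Inform., 3*, 211–222.

Stone, M. (1974). Cross-validatory choice and assessment of statistical predictions. *J. R. Statist. Soc. B, 36*, 111–133.
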